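\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nsw}{\operatorname{NSW}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\Rrel}{R_{\mathrm{rel}}^T}
\newcommand{\Rlog}{R_{\log}^T}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}\allowdisplaybreaks

\title{Nearly Tight Scale-Free Regret Bounds for\\ Fair Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-agent multi-armed bandit problem of Hossain, Micha, and Shah, a learner seeks a distribution over $K$ arms that maximizes the product of the expected rewards of $N$ agents. When the agents disagree, this product can be exponentially small, and additive regret bounds say little. We measure regret relative to the optimum. We assume that rewards are independent and lie in $[0,1]$, that each agent has an arm with mean reward at least $1/2$, and that the horizon satisfies $T\ge K\ge 6$. Let $\alpha=\min\{N,\sqrt{NK}\}$. Up to logarithmic factors, we show that the minimax relative regret is $\min\{T,\alpha\sqrt{KT}\}$, and that the minimax regret in the logarithm of the product is $\alpha\sqrt{KT}+NK$. For relative regret, the two tradeoffs between $N$ and $K$ that Hossain et al.\ derived for Explore-First turn out to be tight. We also show that fairness makes adaptivity essential. When $N=K$, approximating the best geometric mean of the expected rewards within a constant factor takes $\widetilde{\Omega}(K^2)$ non-adaptive pulls, but only $\Ot(K)$ adaptive ones.
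\end{abstract}

\section{Introduction}
A stochastic multi-armed bandit asks a principal to choose repeatedly among $K$ arms of unknown quality. Hossain, Micha, and Shah~\cite{HMS} introduced a multi-agent version (MA-MAB) to model public decisions. Each pull of arm $j$ gives each of $N$ agents a random reward, whose mean for agent $i$ is $\mu_{i,j}$. Since the agents may favor different arms, the principal chooses a distribution $p$ over the arms. It is judged by its \emph{Nash social welfare} $\nsw(p,\mu)=\prod_i\sum_j p_j\mu_{i,j}$, and the regret $R^T$ is the total welfare lost over $T$ rounds.

Each regret bound of Hossain et al.\ comes in two versions, one better for small $N$ and the other for small $K$. Writing
\[
\alpha=\min\{N,\sqrt{NK}\},
\]
they obtain regret $\Ot(\alpha^{2/3}K^{1/3}T^{2/3})$ for Explore-First and Epsilon-Greedy, and $\Ot(\alpha K\sqrt T)$ for UCB. Their lower bound is the single-agent bound $\Omega(\sqrt{KT})$, and they ask for one that grows with $N$. Jones, Nguyen, and Nguyen~\cite{JNN} later achieved regret $\Ot(\sqrt{KT}+N^2K)$. One might conclude that $\alpha$ is an artifact of the analysis and that additional agents are eventually free.

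This conclusion depends on the scale on which regret is measured. Take the example that motivates the model, in which $40\%$ of the agents like only the first of two arms and the rest like only the second. The optimal welfare is $(0.4^{0.4}\,0.6^{0.6})^N\approx 0.51^N$. With a hundred agents, an algorithm that ignores the minority altogether has regret below $1$ for the first $10^{29}$ rounds. The additive regret is small here only because the product is small.

There are two natural remedies. One is to divide $R^T$ by the optimal welfare, which gives the \emph{relative regret}. The other is to measure the loss in $\log\nsw$, which gives the \emph{log regret}. Hossain et al.\ raise the latter possibility and note that their key lemmas do not extend to it. Dividing the known additive bounds by the optimum yields guarantees that can be exponential in $N$. Our goal is to find the true cost of learning a fair distribution under these two measures.

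\subsection{Our Results}
As in the original model, rewards lie in $[0,1]$ and are independent across agents. We call an instance \emph{normalized} if each agent has an arm with mean reward at least $1/2$. Her other means may be arbitrarily small or zero, as in the example above. Without some condition of this kind, relative regret is linear in $T$ even for one agent. All our results concern normalized instances with $T\ge K$, and the regret lower bounds assume $K\ge 6$.

We show that every algorithm has worst-case relative regret $\Omega(\min\{T,\alpha\sqrt{KT}\})$ and worst-case log regret $\Omega(\alpha\sqrt{KT}+NK)$ (Theorem~\ref{thm:lower}). We give an efficient algorithm, Damped-Weights, that matches both bounds up to logarithmic factors (Theorem~\ref{thm:dw}). No further relation between $N$, $K$, and $T$ is needed. Thus $\alpha$, with its change of behavior at $N=K$, is the true price of serving many agents once the scale of the product is removed.

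For Explore-First, we show that the bound $\Ot(\alpha^{2/3}K^{1/3}T^{2/3})$ survives division by the optimal welfare (Theorem~\ref{thm:ef}), which can strengthen it by a factor exponential in $N$. In this stronger form it is tight up to logarithmic factors whenever it is below $T$, whatever the length of the exploration period (Theorem~\ref{thm:eflower}).

Finally, we exhibit a weakness of uniform exploration that has no single-agent counterpart. Suppose we only want a distribution under which the geometric mean of the agents' expected rewards is within a constant factor of the best possible. Damped-Weights finds one with $\Ot(K)$ pulls. If the number of pulls of each arm is fixed in advance, then $\widetilde\Omega(K\min\{N,K\})$ pulls are necessary, provided that $\min\{N,K\}$ exceeds a suitable constant times $\log^3(2N)$ (Theorem~\ref{thm:adaptive}). Up to logarithmic factors, this many pulls also suffice for a factor of $20$ (Proposition~\ref{prop:constant}).

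Two difficulties arise in matching the lower bounds. First, $\log\nsw$ is not Lipschitz, and it is most sensitive to the agents whose utilities are smallest and hardest to estimate. Second, each round's distribution is judged on its own. Moving much probability to an arm that has few samples makes the agents' current utilities uncertain, and this can happen once for each arm. We handle both by lowering an agent's weight on an arm whose probability is large compared with its sample count.

\subsection{Related Work}
Besides the bound mentioned above, Jones et al.~\cite{JNN} give an efficient algorithm with additive regret $\Ot(\sqrt{NKT}+NK)$. Zhang, Deo-Campo Vuong, and Luo~\cite{ZVL} also object to the scale of the product, and study additive regret in the geometric mean instead. They show that its optimal dependence on the horizon is $T^{(N-1)/N}$ up to logarithmic factors. Their hard instance has an agent for whom all arms are nearly worthless, so it is not normalized. On normalized instances, their regret is at most $1/N$ times the log regret, so Theorem~\ref{thm:dw} bounds it by $\Ot(\sqrt{KT})$ for every $N$. Agrawal and Devanur~\cite{AD} and Berthet and Perchet~\cite{BP} optimize a concave function of the time-averaged outcome under Lipschitz or smoothness assumptions. Barman et al.~\cite{BKMS} apply the Nash social welfare across rounds rather than across agents. We are not aware of earlier minimax bounds for relative or log regret in MA-MAB.

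Several of our tools are borrowed. Reducing a concave objective to a weighted sum of rewards is a standard primal--dual idea~\cite{AD}. We feed this sum to mirror descent with the log-barrier~\cite{FLLST,WL}, and bound its variance by the regret itself, in the spirit of Wei and Luo~\cite{WL}. Our damped weights resemble implicit exploration~\cite{Neu}. Combining independence across agents with a covering argument is due to Hossain et al.~\cite{HMS}. Our regret lower bounds use the change of measure of Auer et al.~\cite{ACFS}. The lower bound for non-adaptive exploration uses moment matching, as developed for estimating the support size of a distribution~\cite{RRSS,WY}. By contrast, in the classical problem uniform exploration finds a near-optimal arm with a worst-case number of pulls that is optimal up to a logarithmic factor~\cite{EMM,MT}.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. There are $N\ge1$ agents, $K\ge2$ arms, and $T\ge K$ rounds. We write $\Lambda=2\log(2NKT)$, so $\Lambda\ge4$. The notation $\Oh$ and $\Omega$ hides absolute constants, and a tilde also hides logarithmic factors.

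\paragraph{Policies:} A \emph{policy} is a point $p$ of the simplex $\Delta^K$. In round $t$, the algorithm chooses a policy $p^t$, and an arm $a^t$ is drawn from it. The algorithm sees $a^t$ and the rewards $X^t_1,\dots,X^t_N\in[0,1]$. Given the past and $a^t=j$, these rewards are independent, and $X_i^t$ has a fixed distribution with mean $\mu_{i,j}$. Throughout, the instance is normalized: $\max_j\mu_{i,j}\ge1/2$ for every $i$.\footnote{Suppose a single agent has two Bernoulli arms with means $0$ and $1/(10T)$, in random order. With probability at least $0.9$ no reward is ever seen, so every algorithm has relative regret $\Omega(T)$.}

\paragraph{Nash social welfare:} The utility of agent $i$ is $u_i(p)=\sum_jp_j\mu_{i,j}$, and $\nsw(p,\mu)=\prod_iu_i(p)$. Fix a maximizer $p^*$ and let $u_i^*=u_i(p^*)$. The uniform policy has positive welfare, so $u_i^*>0$. The \emph{gap} and the \emph{quality} of a policy are
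\[
\gap(p)=\log\frac{\nsw(p^*,\mu)}{\nsw(p,\mu)}\in[0,\infty],\qquad \rho(p)=e^{-\gap(p)/N}\in[0,1].
\]
The quality is the fraction of the optimal geometric mean that $p$ achieves.

\paragraph{Regret:} The relative regret and the log regret are
\[
\Rrel=\frac{R^T}{\nsw(p^*,\mu)}=\sum_{t=1}^T\bigl(1-e^{-\gap(p^t)}\bigr),\qquad \Rlog=\sum_{t=1}^T\gap(p^t).
\]
We compare them using $\frac12\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$ for $x\ge0$.

\paragraph{Optimality conditions:} Let $\psi(z)=z-1-\log z$. Since $\log z\le2(\sqrt z-1)$, we have $\psi(z)\ge(\sqrt z-1)^2$. The first claim below is the familiar first-order condition for the Nash social welfare~\cite{FMS}. The last of the three bounds is where $\alpha$ enters.

\begin{lemma}\label{lem:opt}
Let $g_j^*=\sum_i\mu_{i,j}/u_i^*$. Then $g_j^*\le N$ for all $j$, $1/u_i^*\le2N$ for all $i$, and $\sum_i1/u_i^*\le2\alpha^2$. Moreover, for a policy $p$ with $z_i=u_i(p)/u_i^*$,
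\[
\gap(p)=\lambda(p)+\sum_i\psi(z_i),\qquad\text{where}\quad\lambda(p)=\sum_i(1-z_i)=\sum_jp_j(N-g_j^*)\ge0.
\]
\end{lemma}
\begin{proof}
The derivative of $\log\nsw$ at $p^*$ in the direction of arm $j$ is $g_j^*-N$, so $g_j^*\le N$. Applying this to the best arm of agent $i$ gives $1/u_i^*\le2N$, and hence $\sum_i1/u_i^*\le2N^2$. Summing it over all arms gives $\sum_i1/u_i^*\le2NK$. The identity follows from $-\log z=(1-z)+\psi(z)$.
\end{proof}

\paragraph{Concentration:} We use the Chernoff bound in the following form.

\begin{lemma}\label{lem:chernoff}
If $Z$ is a sum of independent $[0,1]$-valued random variables, then for all $s\ge0$ we have $\Pr[|\sqrt Z-\sqrt{\E Z}|\ge s]\le2e^{-s^2}$.
\end{lemma}
\begin{proof}
Let $m=\E Z$; the case $m=0$ is trivial. We have $\E e^{\theta Z}\le\exp(m(e^\theta-1))$. For $a>0$, take $e^\theta=\sqrt{a/m}$, so that $-\theta\le\sqrt{m/a}-1$. Markov's inequality bounds the tail of $Z$ beyond $a$, on either side of $m$, by $\exp(m(e^\theta-1)-\theta a)\le\exp(-(\sqrt a-\sqrt m)^2)$. The case $a=0$ follows by taking a limit.
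\end{proof}

\section{Explore-First}
Explore-First~\cite{HMS} pulls arms $1,\dots,K$ in order, $L\ge1$ times each. It then computes the matrix $\muhat$ of empirical means and plays some $\phat\in\argmax_p\nsw(p,\muhat)$ until the horizon. Let $\uhat_i(p)=\sum_jp_j\muhat_{i,j}$.

By Lemma~\ref{lem:chernoff}, with probability at least $1-2NKe^{-\Lambda}$ we have $|\sqrt{\muhat_{i,j}}-\sqrt{\mu_{i,j}}|\le\sqrt{\Lambda/L}$ for all $i,j$. By Minkowski's inequality, this implies
\begin{equation}\label{eq:clean}
\forall i\in[N],\ p\in\Delta^K:\quad\bigl|\sqrt{\uhat_i(p)}-\sqrt{u_i(p)}\bigr|\le\sqrt{\Lambda/L}.
\end{equation}
We cannot estimate $\log\nsw$ on the whole simplex. By concavity, it will be enough to do so near the optimum.

\begin{theorem}\label{thm:ef}
On normalized instances, Explore-First with $L=\lceil(\alpha T/K)^{2/3}\Lambda^{1/3}\rceil$ satisfies
\[
\E[\Rrel]=\Oh\bigl(\min\{N^{2/3}K^{1/3},\,N^{1/3}K^{2/3}\}\cdot T^{2/3}\Lambda^{1/3}\bigr).
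\]
\end{theorem}
\begin{proof}
Let $\widehat g_j=\sum_i\muhat_{i,j}/u_i^*$ and $V_j=\sum_i\mu_{i,j}/(u_i^*)^2$. Then $\widehat g_j$ is a sum of independent variables in $[0,2N/L]$ with total variance at most $V_j/L$. By Bernstein's inequality, with probability at least $1-2Ke^{-\Lambda}$,
\begin{equation}\label{eq:bern}
\forall j\in[K]:\quad|\widehat g_j-g_j^*|\le\sqrt{2V_j\Lambda/L}+2N\Lambda/L.
\end{equation}
Both \eqref{eq:clean} and \eqref{eq:bern} hold with probability at least $1-1/T$. Let $\epsilon=\alpha\sqrt{\Lambda/L}$. We show that on this event $\min\{1,\gap(\phat)\}=\Oh(\epsilon)$. We may assume $\epsilon\le1/20$.

Take any $p$ with $\gap(p)\le1$. Let $z_i=u_i(p)/u_i^*$, $\widehat z_i=\uhat_i(p)/u_i^*$, and $d_i=|\sqrt{\widehat z_i}-\sqrt{z_i}|$. Lemma~\ref{lem:opt} gives $\sum_i\psi(z_i)\le1$, so $z_i\in[1/9,4]$ and $\sum_i(\sqrt{z_i}-1)^2\le1$. By \eqref{eq:clean} and Lemma~\ref{lem:opt}, $\sum_id_i^2\le2\epsilon^2$. In particular, $\sqrt{\widehat z_i}\ge1/4$. Now write
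\[
\log\nsw(p,\muhat)-\log\nsw(p,\mu)=\sum_jp_j(\widehat g_j-g_j^*)-\sum_i\bigl(\psi(\widehat z_i)-\psi(z_i)\bigr).
\]
We have $\sum_jp_jV_j=\sum_iz_i/u_i^*\le8\alpha^2$ and $N\le\alpha^2$. Hence, by \eqref{eq:bern} and Jensen's inequality, the first sum has absolute value $\Oh(\epsilon)$. For $s\ge1/4$, the derivative of $s\mapsto\psi(s^2)$ has absolute value at most $10|s-1|$. So the second sum has absolute value at most $10\sum_id_i(|\sqrt{z_i}-1|+d_i)$, which is $\Oh(\epsilon)$ by the Cauchy--Schwarz inequality.

Choose $p$ on the segment from $p^*$ to $\phat$ with $\gap(p)=\min\{1,\gap(\phat)\}$. By log-concavity, $\nsw(p,\muhat)\ge\nsw(p^*,\muhat)$. Applying the estimate above to both $p$ and $p^*$ gives $\gap(p)=\Oh(\epsilon)$. Therefore $\E[\Rrel]\le KL+\Oh(T\epsilon)+1$, and the choice of $L$ yields the bound.
\end{proof}

A shorter exploration period suffices if we only want constant quality.

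\begin{proposition}\label{prop:constant}
On normalized instances, a policy of expected quality at least $1/20$ can be computed from $\Oh(\min\{N,K\}\log(NK))$ pulls of each arm.
\end{proposition}
\begin{proof}
Define $\Lambda$ with $T=K$, and let $L=\lceil100\Lambda\min\{N,K\}\rceil$ and $\omega=\Lambda/L$. Then \eqref{eq:clean} holds with probability at least $15/16$; assume that it does. Each agent's empirically best arm has true mean at least $(2^{-1/2}-1/5)^2\ge1/4$ for her. There are at most $\min\{N,K\}$ such arms, so the uniform distribution $q$ over them has $u_i(q)\ge\omega$ for all $i$.

Let $p$ maximize $\prod_i(\uhat_i(p)+\omega)$. By \eqref{eq:clean}, $\uhat_i+\omega$ and $u_i+\omega$ are within a factor of $3$ at every policy. Hence $\prod_i(u_i(p)+\omega)\ge9^{-N}\nsw(p^*,\mu)$, and $(p+q)/2$ has quality at least $1/18$.
\end{proof}

\section{Damped-Weights}

\begin{algorithm}[htb]
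\DontPrintSemicolon
\KwIn{Number of agents $N$, number of arms $K$, horizon $T$}
Set $\gamma=2^{13}\Lambda^2$, \ $B=32N\Lambda$, \ $\eta=\min\{1/(1120B),\sqrt{K\Lambda/(\alpha^2T)}\}$\;
Let $\mathcal P=\{p\in\Delta^K:p_j\ge1/(KT)\text{ for all }j\}$\;
\tcp{Warm-up}
Play the uniform policy until every arm has been pulled, and store only the first reward vector of each arm\;
\tcp{Main rounds; stop when the horizon is reached}
$p^1\gets$ the uniform policy\;
\For{$t=1,\dots,T$}{
Let $n_j^t$ be the number of stored reward vectors of arm $j$, and $\muhat^t_{i,j}$ their average for agent $i$\;
$r_j^t\gets$ the smallest integer power of $2$ that is at least $p_j^t/n_j^t$\;
$\uhat^t_{i,r}\gets\sum_{j:\,r_j^t=r}p_j^t\muhat^t_{i,j}$ for each agent $i$ and each $r\in\{r_1^t,\dots,r_K^t\}$\;
$v_i^t\gets\max\Bigl\{\frac1{8N},\ \sum_r\bigl(\sqrt{\uhat^t_{i,r}}-2\sqrt{\Lambda r}\bigr)_+^2\Bigr\}$ \tcp*{Estimated utility}
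$w_{i,j}^t\gets1/(v_i^t+\gamma r_j^t)$ \tcp*{Damped weight}
Play $p^t$, observe $a^t$, and store $(X_i^t)_{i\in[N]}$\;
$Y^t\gets\min\{B,\ \sum_iw^t_{i,a^t}X_i^t\}$\;
$p^{t+1}\gets\argmax_{p\in\mathcal P}\ \eta(Y^t-N)\,p_{a^t}/p^t_{a^t}-\sum_j\psi(p_j/p_j^t)$\;
}
\caption{Damped-Weights}\label{alg:dw}
\end{algorithm}

The gradient of $\log\nsw$ at $p$ scores an arm by the sum of its rewards, with agent $i$ weighted by $1/u_i(p)$. Algorithm~\ref{alg:dw} estimates these weights and passes the weighted sum to a single-agent bandit algorithm.

We call $r_j^t$ the \emph{level} of arm $j$. Up to a factor of $2$, it is the most that one sample of arm $j$ can contribute to an agent's empirical utility. When an arm with a high level serves an agent, her utility is uncertain. The term $\gamma r_j^t$ in the weight then discourages playing that arm, and we show that this pays for the estimation error. The damping is itself cheap, because the level of each arm sums to $\Oh(\Lambda)$ over time in expectation.

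Each round takes $\Oh(NK)$ arithmetic operations, plus the computation of $p^{t+1}$. The latter maximizes a separable concave function and reduces to a search for one Lagrange multiplier.

\subsection{Useful Lemmas}
Gaps are non-negative, so we may analyze a run with a complete warm-up and $T$ main rounds. From now on, $t$ indexes the main rounds and $\E_t$ denotes expectation given the history before round $t$. We drop the superscript $t$ when the round is fixed.

Levels lie in $[1/(KT^2),1]$, so there are at most $2\Lambda$ of them. Since $n_j^t$ starts at $1$ and increases with each pull of arm $j$,
\begin{equation}\label{eq:levels}
\E\sum_{t=1}^Tr_j^t\le2\,\E\sum_{t=1}^T\frac{\mathbf 1[a^t=j]}{n_j^t}\le2(1+\log T)\le2\Lambda.
\end{equation}
Let $u_{i,r}=\sum_{j:\,r_j=r}p_j\mu_{i,j}$ be the true utility that agent $i$ derives from level $r$. Define her \emph{excess error} by
\[
F_i=\sum_rF_{i,r},\qquad F_{i,r}=\Bigl(\bigl|\sqrt{\uhat_{i,r}}-\sqrt{u_{i,r}}\bigr|-2\sqrt{\Lambda r}\Bigr)_+^2.
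\]
If the policy and the sample counts were fixed in advance, all excess errors would vanish with high probability. They depend on the samples, so the policy may overfit some agents. The first lemma shows that it cannot overfit many agents at once.

\begin{lemma}\label{lem:excess}
$\E\sum_{t=1}^T\sum_iF_i^t\le12K\Lambda^2+1$.
\end{lemma}
\begin{proof}
Draw in advance $T$ independent reward vectors for each arm, and let $\bar X_{i,j}^\ell$ be the reward of agent $i$ in the $\ell$-th stored vector of arm $j$. A \emph{pattern} consists of a non-empty set $S\subseteq[K]$ and numbers $n_j\in[T]$ and $b_j\in(0,1]$ for $j\in S$. It determines
\[
Z_i=\sum_{j\in S}b_j\sum_{\ell\le n_j}\bar X_{i,j}^\ell,\qquad m_i=\sum_{j\in S}b_jn_j\mu_{i,j}.
\]
Fix a pattern and let $\xi_i=(|\sqrt{Z_i}-\sqrt{m_i}|-\sqrt\Lambda)_+^2$. By Lemma~\ref{lem:chernoff}, $\Pr[\xi_i>x]\le2e^{-\Lambda-x}$ for $x\ge0$. Thus $\E e^{\xi_i/2}\le1+2e^{-\Lambda}\le1+1/N$. The $\xi_i$ are independent, so $\Pr[\sum_i\xi_i>6|S|\Lambda]\le e^{1-3|S|\Lambda}$.

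Consider the patterns in which each $b_j$ is a multiple of $1/(KT)$. At most $(K^2T^2)^d\le e^{d\Lambda}$ of them have $|S|=d$. So all of them satisfy $\sum_i\xi_i\le6|S|\Lambda$, except with probability $\sum_{d\ge1}e^{1-2d\Lambda}\le e^{-\Lambda}$. In any other pattern, rounding each $b_j$ up to such a multiple increases each of $\sqrt{Z_i}$ and $\sqrt{m_i}$ by an amount in $[0,1]$. As $1\le\sqrt\Lambda$, on the same event every pattern satisfies
\[
\sum_i\bigl(|\sqrt{Z_i}-\sqrt{m_i}|-2\sqrt\Lambda\bigr)_+^2\le6|S|\Lambda.
\]

In a given round, apply this with $S=\{j:r_j=r\}$ and $b_j=p_j/(n_jr)$. Then $Z_i=\uhat_{i,r}/r$ and $m_i=u_{i,r}/r$, so $\sum_iF_{i,r}\le6\Lambda r|S|$. Summing over the levels gives $\sum_iF_i\le6\Lambda\sum_jr_j$. Outside the event, we still have $F_i\le\sum_r(\uhat_{i,r}+u_{i,r})\le2$. The lemma follows from \eqref{eq:levels} and $2NTe^{-\Lambda}\le1$.
\end{proof}

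Next, for each agent we define
\begin{gather*}
z_i=\frac{u_i(p)}{u_i^*},\qquad y_i=\frac{u_i^*}{v_i},\qquad A_i=\sum_jp_j\mu_{i,j}w_{i,j},\qquad D_i=\min\{y_i,4\}-A_i-1+z_i,\\
J_i=\sum_jp_j\mu_{i,j}\Bigl(\sqrt{w_{i,j}}-\frac1{\sqrt{u_i^*}}\Bigr)^2,\qquad G_i=J_i+(\sqrt{z_i}-1)^2.
\end{gather*}
Here $G_i$ measures how far her weights and her utility are from their values at the optimum, while $D_i$ will be her contribution to the regret of the single-agent algorithm. The following deterministic inequality is the heart of the analysis.

\begin{lemma}\label{lem:agent}
In every round and for every agent, $D_i\ge G_i/70-3000NF_i$.
\end{lemma}
\begin{proof}
We drop the subscript $i$, and write $u=u_i(p)$, $w_r=1/(v+\gamma r)$, $x=u/v=yz$, and $f=\sqrt{F/v}$. The total damping is
\[
P=x-A=\sum_ru_r\Bigl(\frac1v-w_r\Bigr)=\sum_r\frac{\gamma r\,u_rw_r}{v}\ge0.
\]
Let $Q=\sum_r\gamma r\,u_rw_r^2$. Since $w_r\le1/v$ and $\gamma rw_r\le1$, we have $Q\le\min\{P,A\}$.

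\medskip\noindent\textbf{Bounding $A$:} Let $v_r=(\sqrt{\uhat_r}-2\sqrt{\Lambda r})_+^2$, so that $\sum_rv_r\le v$. The definition of $F_r$ gives
\begin{equation}\label{eq:sandwich}
\sqrt{v_r}\le\sqrt{u_r}+\sqrt{F_r}\qquad\text{and}\qquad\bigl(\sqrt{u_r}-4\sqrt{\Lambda r}\bigr)_+\le\sqrt{v_r}+\sqrt{F_r}.
\end{equation}
We also have $u_r\le(\sqrt{u_r}-4\sqrt{\Lambda r})_+^2+8\sqrt{\Lambda ru_r}$. Multiply this by $w_r$ and sum over the at most $2\Lambda$ levels. Using \eqref{eq:sandwich} and Minkowski's inequality for the first term, and the Cauchy--Schwarz inequality for the second, we get
\begin{equation}\label{eq:A}
A\le\frac{(\sqrt v+\sqrt F)^2}{v}+8\sqrt\Lambda\sqrt{\frac{2\Lambda Q}{\gamma}}=(1+f)^2+\frac{\sqrt Q}8.
\end{equation}
Since $\sqrt Q\le(A+1)/2$, this implies $A\le1.2(1+f)^2$. Finally, $J\le A+z$ and $(\sqrt z-1)^2\le z+1$, so
\begin{equation}\label{eq:crude}
G\le A+2z+1=2D+3A+3-2\min\{y,4\}.
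\end{equation}

\medskip\noindent\textbf{Case 1: $f>1/10$.} Then $3A+3\le3.6(11f)^2+300f^2\le750f^2$. By \eqref{eq:crude}, $D\ge G/2-375f^2$. The claim follows because $f^2\le8NF$.

\medskip\noindent\textbf{Case 2: $f\le1/10$ and $y\ge4$.} Then $A\le3/2$, and \eqref{eq:crude} gives $D\ge G/2$.

\medskip\noindent\textbf{Case 3: $f\le1/10$ and $y<4$.} Again $A\le3/2$. Now $v>u^*/4\ge1/(8N)$, so $v=\sum_rv_r$. By \eqref{eq:sandwich} and Minkowski's inequality, $\sqrt v\le\sqrt u+\sqrt F$, and thus $x\ge1-2f$. It follows that $1-A\le\min\{1,2f+P\}\le2f+\sqrt P$. In the other direction, \eqref{eq:A} gives $A-1\le3f+\sqrt P$. Hence
\[
(A-1)^2\le(3f+\sqrt P)^2\le27f^2+\tfrac32P.
\]
Using $yz=A+P$, we obtain
\begin{equation}\label{eq:yD}
yD=(y-1)^2-(y-1)(A-1)+P\ge\frac{(y-1)^2-(A-1)^2}2+P\ge\frac{(y-1)^2}2+\frac P4-14f^2.
\end{equation}
We bound $yG$ by the same quantities. We have
\[
\Bigl(\sqrt{w_r}-\frac1{\sqrt{u^*}}\Bigr)^2\le2\Bigl(\frac1v-w_r\Bigr)+2\Bigl(\frac1{\sqrt v}-\frac1{\sqrt{u^*}}\Bigr)^2,
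\]
so $J\le2P+2z(\sqrt y-1)^2$. Since $(\sqrt y-1)^2\le\min\{1,(y-1)^2\}$ for $y<4$,
\[
yJ\le8P+2(A+P)(\sqrt y-1)^2\le10P+3(y-1)^2.
\]
Writing $\sqrt x-\sqrt y=(\sqrt x-\sqrt A)+(\sqrt A-1)+(1-\sqrt y)$, we also get
\[
y(\sqrt z-1)^2=(\sqrt x-\sqrt y)^2\le3P+3(A-1)^2+3(y-1)^2.
\]
Adding the last two bounds and applying \eqref{eq:yD},
\[
yG\le6(y-1)^2+17.5P+81f^2\le70\,yD+1061f^2.
\]
Dividing by $70y$ and using $f^2/y=F/u^*\le2NF$ completes the proof.
\end{proof}

Let $\Gamma^t=\lambda(p^t)+\sum_iG_i^t$, and let $g_j^t=\E_t[Y^t\mid a^t=j]$ be the mean score of arm $j$. The next lemma relates both the advantage of $p^*$ and the variance of the score to $\Gamma^t$.

\begin{lemma}\label{lem:moments}
Let $h_j=\sum_ip_j^*\mu_{i,j}/(u_i^*)^2$, so that $\sum_jh_j\le2\alpha^2$. In every round, the following hold.
\begin{itemize}
\item $\langle g,p^*-p\rangle\ge\Gamma/70-3000N\sum_iF_i-16\gamma\sum_jh_jr_j-1/T$.
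\item $\E_t[(Y-N)^2]\le8B\Gamma+8\alpha^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Y^*=\sum_iX_i/u_i^*$ be the score under the ideal weights.

\medskip\noindent\textbf{The mean:} Condition on $a^t=j$, and let $Y'=\sum_iX_i\min\{w_{i,j},4/u_i^*\}$. Then $Y\ge\min\{B,Y'\}$ and $Y'\le4Y^*\le8N^2$. By Lemma~\ref{lem:opt}, $Y^*/(2N)$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $1/2$. Lemma~\ref{lem:chernoff} gives $\Pr[Y'>B]\le\Pr[Y^*/(2N)>4\Lambda]\le2e^{-\Lambda}$. As $16N^2e^{-\Lambda}\le1/T$, we get
\[
g_j\ge\sum_i\frac{\mu_{i,j}}{u_i^*}\min\{u_i^*w_{i,j},4\}-\frac1T.
\]
The map $s\mapsto\min\{u_i^*/s,4\}$ is $(16/u_i^*)$-Lipschitz, so $\min\{u_i^*w_{i,j},4\}\ge\min\{y_i,4\}-16\gamma r_j/u_i^*$. Averaging over $j\sim p^*$ yields
\[
\langle g,p^*\rangle\ge\sum_i\min\{y_i,4\}-16\gamma\sum_jh_jr_j-\frac1T.
\]
On the other hand, $\langle g,p\rangle\le\sum_iA_i$. Since $\sum_i(\min\{y_i,4\}-A_i)=\lambda(p)+\sum_iD_i$ and $\lambda(p)\ge0$, the first claim follows from Lemma~\ref{lem:agent}.

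\medskip\noindent\textbf{The second moment:} Let $\bar Y=\min\{B,Y^*\}$. Both $Y$ and $\bar Y$ lie in $[0,B]$, and truncation does not increase the distance between square roots. By Minkowski's inequality,
\[
(Y-\bar Y)^2\le4B\bigl(\sqrt Y-\sqrt{\bar Y}\bigr)^2\le4B\sum_iX_i\Bigl(\sqrt{w_{i,a^t}}-\frac1{\sqrt{u_i^*}}\Bigr)^2.
\]
The right-hand side has conditional mean $4B\sum_iJ_i$. Since $N\le B$, we have $(\bar Y-N)^2\le(Y^*-N)^2$. By independence, Lemma~\ref{lem:opt}, and $z_i\le2+2(\sqrt{z_i}-1)^2$,
\[
\E_t[(Y^*-N)^2]\le\sum_jp_j(N-g_j^*)^2+\sum_i\frac{z_i}{u_i^*}\le N\lambda(p)+4\alpha^2+4N\sum_i(\sqrt{z_i}-1)^2.
\]
The second claim now follows from $(Y-N)^2\le2(Y-\bar Y)^2+2(\bar Y-N)^2$.
\end{proof}

The last ingredient is the standard guarantee for the log-barrier~\cite{FLLST,WL}. We include its short proof.

\begin{lemma}\label{lem:omd}
$\E\sum_{t=1}^T\langle g^t,p^*-p^t\rangle\le B+K\Lambda/\eta+\eta\,\E\sum_{t=1}^T(Y^t-N)^2$.
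\end{lemma}
\begin{proof}
Let $\Psi(p,p')=\sum_j\psi(p_j/p'_j)$, which is the Bregman divergence of $-\sum_j\log p_j$. Let $\widetilde g_j^t=(Y^t-N)\mathbf 1[a^t=j]/p_j^t$ and $q=(1-1/T)p^*+p^1/T\in\mathcal P$. The first-order condition for $p^{t+1}$ reads
\[
\eta\langle\widetilde g^t,q-p^{t+1}\rangle\le\Psi(q,p^t)-\Psi(q,p^{t+1})-\Psi(p^{t+1},p^t).
\]
With $s=\eta(Y^t-N)\in[-1/2,1/2]$, we also have
\[
\eta\langle\widetilde g^t,p^{t+1}-p^t\rangle-\Psi(p^{t+1},p^t)\le\sup_{z>0}\bigl(s(z-1)-\psi(z)\bigr)=-s-\log(1-s)\le s^2.
\]
Add these inequalities and sum over $t$. To finish, note that $\Psi(q,p^1)=-\sum_j\log(Kq_j)\le K\log T$, that $\E_t\langle\widetilde g^t,q-p^t\rangle=\langle g^t,q-p^t\rangle$, and that $\langle g^t,p^*-q\rangle\le B/T$.
\end{proof}

\subsection{Analysis of Damped-Weights}

\begin{theorem}\label{thm:dw}
On normalized instances with $T\ge K\ge2$, Damped-Weights has the following guarantees.
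\begin{itemize}
\item $\E[\Rlog]=\Oh(\alpha\sqrt{KT}\,\Lambda^{3/2}+NK\Lambda^4)$.
\item $\E[\Rrel]=\Ot(\min\{T,\alpha\sqrt{KT}\})$.
\item For each $\epsilon\in(0,1)$, there is a horizon $T=\Ot(K/\epsilon^2)$ at which the average of the policies played has expected quality at least $1-\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $S=\E\sum_{t=1}^T\Gamma^t$, which is finite because all weights are bounded. Lemmas~\ref{lem:excess}, \ref{lem:moments}, and~\ref{lem:omd}, together with \eqref{eq:levels}, give
\[
\frac S{70}\le3000N(12K\Lambda^2+1)+64\gamma\Lambda\alpha^2+1+B+\frac{K\Lambda}\eta+8\eta BS+8\eta\alpha^2T.
\]
Since $8\eta B\le1/140$, the term $8\eta BS$ can be absorbed into the left-hand side. Substituting the parameters and using $\alpha^2\le NK$, we get $S=\Oh(\alpha\sqrt{KT\Lambda}+NK\Lambda^3)$.

We next compare $\gap(p^t)$ with $\Gamma^t$. Since $p^t\in\mathcal P$, each $z_i$ is at least $1/(KT)$. For $z\ge1/4$, the inequality $\psi(s)\le(s-1)^2/s$ gives $\psi(z)=(\sqrt z-1)^2+2\psi(\sqrt z)\le5(\sqrt z-1)^2$. For $1/(KT)\le z<1/4$, we have $\psi(z)\le\Lambda\le4\Lambda(\sqrt z-1)^2$. By Lemma~\ref{lem:opt}, $\gap(p^t)\le5\Lambda\Gamma^t$. The warm-up lasts at most $K(1+\log K)$ rounds in expectation, and the uniform policy has gap at most $N\log K$. This proves the first bound.

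For the second, note that $\Rrel\le\min\{T,\Rlog\}$. If $\alpha\sqrt{KT}\le T$, then $T\ge\alpha^2K$, so $\alpha\sqrt{KT}\ge\alpha^2K\ge NK$ and the additive term can be dropped.

For the third, the gap is convex, so the average policy $\bar p$ satisfies $\rho(\bar p)\ge1-\Rlog/(NT)$. As $\alpha\le N$ and $K\le T$, the first bound gives $\E[\rho(\bar p)]\ge1-\Oh(\Lambda^4\sqrt{K/T})$.
\end{proof}

\section{Lower Bounds}
Our main constructions start from a divided population. For $m\le N$, split the agents into $m$ non-empty groups, each of size at most $2N/m$. Give each group a \emph{partisan arm}, which pays exactly $1/2$ to its members and $0$ to everyone else. These arms make the instance normalized. However, each of them gives the average agent at most $\min\{1/2,1/m\}$. An arm that pays everybody only rarely can therefore be the best compromise, and such arms are hard to tell apart. We call an arm \emph{null} if it always pays $0$ to everyone.

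\subsection{Regret}
Let $K\ge6$, $m=\min\{N,\lfloor K/3\rfloor\}$, $b=\min\{1/2,1/m\}$, and $\sigma=\sqrt{N/b}$. Since $\lfloor K/3\rfloor\ge K/4$, we have $\alpha/2\le\sigma\le\sqrt2N$.

We use $m$ partisan arms and $K'=\lfloor K/3\rfloor\ge2$ \emph{common} arms. The remaining arms, at least $K/3$ of them, are null and receive the lowest indices. In instance $I_0$, each common arm gives each agent a Bernoulli reward with mean $b$. For a budget $S\ge K$, let
\[
\epsilon=\frac\sigma{24}\sqrt{\frac KS},\qquad\delta=\frac{2\epsilon}N\le\frac12.
\]
For a common arm $j$, instance $I_j$ raises the mean of arm $j$ to $b(1+\delta)$ for all agents. We write $\E_j$ for expectation in $I_j$.

\begin{lemma}\label{lem:hard}
Suppose a procedure makes at most $S$ pulls, possibly adaptively and at random, and outputs a policy $p$. Averaged over the common arms $j$, we have $\E_j[\gap(p)]\ge\epsilon/4$ and $\E_j[1-e^{-\gap(p)}]\ge\min\{1,\epsilon\}/8$.
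\end{lemma}
\begin{proof}
In $I_j$, the average utility under $p$ is at most $b(1+\delta p_j)$, while arm $j$ gives everyone utility $b(1+\delta)$. By the AM--GM inequality,
\[
\gap(p)\ge N\log\frac{1+\delta}{1+\delta p_j}\ge\frac{N\delta(1-p_j)}{1+\delta}\ge\epsilon(1-p_j).
\]
By concavity, we also have $1-e^{-\gap(p)}\ge(1-p_j)(1-e^{-\epsilon})\ge\frac12\min\{1,\epsilon\}(1-p_j)$. It remains to show that $\E_j[p_j]$ averages to at most $3/4$.

The KL divergence from one pull of arm $j$ in $I_0$ to one pull in $I_j$ is at most
\[
N\cdot\frac{(b\delta)^2}{b(1+\delta)\,(1-b(1+\delta))}\le4Nb\delta^2=\frac{16\epsilon^2}{\sigma^2}.
\]
Let $n_j$ be the number of pulls of arm $j$. The chain rule and Pinsker's inequality give $\E_j[p_j]\le\E_0[p_j]+(\epsilon/\sigma)\sqrt{8\,\E_0[n_j]}$. By Jensen's inequality, the average of the right-hand side is at most
\[
\frac1{K'}+\frac\epsilon\sigma\sqrt{\frac{8S}{K'}}\le\frac12+\frac{\sqrt{32}}{24}\le\frac34.\qedhere
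\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $T\ge K\ge6$. For every algorithm, each of the following holds on some normalized instance.
\begin{itemize}
\item $\E[\Rlog]=\Omega(\alpha\sqrt{KT}+NK)$.
\item $\E[\Rrel]=\Omega(\min\{T,\alpha\sqrt{KT}\})$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:hard} with $S=T$ to each $p^t$, and sum over $t$. Since $T\epsilon\ge\alpha\sqrt{KT}/48$, this gives the second bound and the term $\alpha\sqrt{KT}$ in the first.

For the term $NK$, we use different instances. In $I'_0$, every reward equals $1/2$. In $I'_j$, arm $j$ pays $1$ to everyone instead, so $\gap(p)=N\log\frac2{1+p_j}\ge N(1-p_j)/2$. The runs on $I'_0$ and $I'_j$ can be coupled to agree until arm $j$ is first pulled. Hence the mean of $p_j^t$ in $I'_j$ is at most its mean in $I'_0$ plus the probability in $I'_0$ that arm $j$ is pulled before round $t$. Averaged over $j\in[K]$, this is at most $t/K$. Each of the first $\lfloor K/2\rfloor$ rounds therefore contributes at least $N/4$ to the average log regret.
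\end{proof}

The same construction shows that both tradeoffs in Theorem~\ref{thm:ef} are needed.

\begin{theorem}\label{thm:eflower}
Let $N\ge1$ and $T\ge K\ge6$. For every $L\ge1$, there is a normalized instance on which Explore-First has $\E[\Rrel]=\Omega(\min\{T,\alpha^{2/3}K^{1/3}T^{2/3}\})$. This holds for any rule that computes $\phat$ from the exploration samples.
\end{theorem}
\begin{proof}
Use the instances $I_j$ with $S=KL$. Each exploration round spent on a null arm has relative regret $1$, and there are at least $\min\{T,KL/3\}$ such rounds. This settles the case $KL\ge T/2$. Otherwise, by Lemma~\ref{lem:hard}, some $I_j$ has
\[
\E_j[\Rrel]\ge\frac{KL}3+\frac T{16}\min\Bigl\{1,\frac\alpha{48\sqrt L}\Bigr\}.
\]
The first term gives the bound if $L\ge(\alpha T/K)^{2/3}$, and the second term gives it otherwise.
\end{proof}

\subsection{Non-Adaptive Exploration}
A procedure is \emph{non-adaptive} if it pulls each arm a predetermined number of times and then outputs a policy, possibly at random. We construct arms with the same total mean reward. One of them spreads this reward over all agents, whereas each of the others concentrates it on a few. To hide which is which, we need two distributions with many equal moments. Such pairs are known from support size estimation~\cite{RRSS,WY}, and we give an explicit one.

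\begin{lemma}\label{lem:match}
For every integer $k\ge1$ and every $M\ge2$, there are distributions $P_0$ on $[0,Mk^2]$ and $P_1$ on $[1,Mk^2]$ with the same first $k$ moments, such that $P_0(\{0\})\ge1-4/M$ and $P_1(\{1\})\ge1-4/M$.
\end{lemma}
\begin{proof}
Lagrange interpolation at the nodes $Md^2$, for $d=0,\dots,k$, gives coefficients $c_d$ with $q(1)=\sum_{d=0}^kc_d\,q(Md^2)$ for every polynomial $q$ of degree at most $k$. Here $c_0=\prod_{\ell=1}^k(1-\frac1{M\ell^2})>0$. For $d\ge1$,
\[
|c_d|=\frac1{Md^2}\prod_{\ell\in[k]\setminus\{d\}}\frac{M\ell^2-1}{M|d^2-\ell^2|}\le\frac1{Md^2}\cdot\frac{2(k!)^2}{(k-d)!\,(k+d)!}\le\frac2{Md^2}.
\]
Thus $\sum_{d\ge1}|c_d|\le4/M$. Consider the measure with mass $(c_d)_+$ at each node $Md^2$, and the measure with mass $1$ at the point $1$ and mass $(-c_d)_+$ at each node. They agree on all polynomials of degree at most $k$. In particular, they have the same total mass, which is at least $1$. Normalizing them gives $P_0$ and $P_1$, respectively.
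\end{proof}

\begin{theorem}\label{thm:adaptive}
Let $k=\lceil2\log_2(2N)\rceil$, and let $s\ge2$ and $L\ge1$ be integers with $96Ls^2k^3\le\min\{N,K\}$. For every non-adaptive procedure that makes at most $KL$ pulls in total, there is a normalized instance on which its output has expected quality at most $18/s$.
\end{theorem}
\begin{proof}
Let $m=\min\{N,\lfloor K/2\rfloor\}$, $M=4sk$, and $b=s/m$. Since $m\ge\min\{N,K\}/3$, the hypothesis gives
\begin{equation}\label{eq:params}
8LbMk^2\le1\qquad\text{and}\qquad sMk^2\le N.
\end{equation}
At least $K/2\ge s$ arms are pulled at most $2L$ times each. Designate $s$ of them as \emph{test arms}. Among the other arms, make $m$ partisan and the rest null.

For a test arm $h$, we draw a random instance as follows. Take $P_0$ and $P_1$ from Lemma~\ref{lem:match}. Independently for each agent $i$ and test arm $j$, draw $\theta_{i,j}$ from $P_1$ if $j=h$ and from $P_0$ otherwise. Her reward from arm $j$ is Bernoulli with mean $b\theta_{i,j}$, which is at most $1$ by \eqref{eq:params}. Let $p$ be the output of the procedure, and let $\E_h$ denote expectation over both the instance and the run.

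\medskip\noindent\textbf{Arm $h$ stays hidden:} Suppose arm $h$ is pulled $n\le2L$ times. The number of unit rewards that an agent receives from it has generating function
\[
\E\bigl[(1+b\theta(x-1))^n\bigr]=\sum_{d=0}^n\binom ndb^d\,\E[\theta^d]\,(x-1)^d.
\]
The terms with $d\le k$ are the same for $\theta\sim P_0$ and $\theta\sim P_1$. The coefficients of $(x-1)^d$ have absolute sum $2^d$. By \eqref{eq:params}, the two distributions of the count are within total variation distance $\sum_{d>k}(4LbMk^2)^d\le2^{-k}$. Given the count, the order of the rewards is uniformly random, so the same bound applies to the agent's reward sequence.

The observations are thus within distance $N2^{-k}\le1/N\le1/s$ of those obtained when all test arms use $P_0$. The latter distribution does not depend on $h$, and under it some test arm receives expected probability at most $1/s$. Choosing this arm as $h$ gives $\E_h[p_h]\le2/s$.

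\medskip\noindent\textbf{Arm $h$ is needed:} Arm $h$ gives every agent utility at least $b$, so the optimal geometric mean is at least $b$. Call agent $i$ \emph{exceptional} unless $\theta_{i,h}=1$ and $\theta_{i,j}=0$ for all other test arms $j$. Agents are exceptional independently, each with probability at most $4s/M=1/k$. By Lemma~\ref{lem:chernoff} and \eqref{eq:params}, there are at most $4N/k$ exceptional agents, except with probability $2e^{-N/k}\le2e^{-s}\le2/s$.

Let $\pi_i$ be the utility that agent $i$ derives from the partisan arms under $p$. Its average over the agents is at most $1/m=b/s$. An agent who is not exceptional has utility $\pi_i+bp_h$. An exceptional agent has utility at most $\pi_i+bMk^2\le N(\pi_i+b/s)$, by \eqref{eq:params}. When there are at most $4N/k$ exceptional agents, the AM--GM inequality gives
\[
\rho(p)\le\frac{N^{4/k}}b\Bigl(\prod_i\bigl(\pi_i+bp_h+b/s\bigr)\Bigr)^{1/N}\le4\Bigl(p_h+\frac2s\Bigr).
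\]
Since $\rho(p)\le1$ always, $\E_h[\rho(p)]\le4(2/s+2/s)+2/s=18/s$. Hence the bound holds for some realization of the instance.
\end{proof}

For $N=K$ and any constant target quality, Theorem~\ref{thm:adaptive} shows that non-adaptive exploration needs $\Omega(K^2/\log^3K)$ pulls as $K$ grows. By Theorem~\ref{thm:dw}, $\Ot(K)$ adaptive pulls suffice. With that same budget of $\Ot(K)$ pulls, a non-adaptive procedure can guarantee quality only $\Ot(1/\sqrt K)$.

\section{Discussion}
On normalized instances, we have determined the minimax relative regret and log regret of MA-MAB up to logarithmic factors. Both are governed by the factor $\min\{N,\sqrt{NK}\}$ that first appeared in the upper bounds of Hossain et al.~\cite{HMS}. Several questions remain.

\emph{Additive regret.} Our hard instances have small optimal welfare when $N$ is large, so they do not improve the $\Omega(\sqrt{KT})$ lower bound for additive regret. On normalized instances, Theorem~\ref{thm:dw} gives additive regret $\nsw(p^*,\mu)\cdot\Ot(\alpha\sqrt{KT})$. This is below $\sqrt{KT}$ once the optimal welfare is smaller than $1/\alpha$ by a logarithmic factor. It would be useful to know the minimax additive regret as a function of the optimal welfare.

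\emph{Other algorithms.} We have not analyzed Epsilon-Greedy or UCB under our measures. The constants and logarithmic factors of Damped-Weights are large, and a simpler algorithm may attain the same rates.

\emph{Correlated rewards.} Our regret upper bounds use independence across agents to control the variance of the weighted reward, and Lemma~\ref{lem:excess} uses it to limit overfitting. A public decision may expose many agents to a common shock, and we leave open how the rates depend on the strength of such correlation.

\emph{Limited adaptivity.} With $N=K$, a single batch of pulls needs nearly $K^2$ samples to reach constant quality, while full adaptivity needs nearly $K$. Since public decisions are revised infrequently, it is natural to ask how many batches are needed to close this gap.

\end{document}
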